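# CYCLE COUNTS AND TUPLE REFINEMENT: A DIRECT PROOF OF INCOMPARABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labeling each edge with the numbers of short cycles through it lets color refinement separate graphs that higher-dimensional Weisfeiler–Leman (WL) tests miss. The main theorem of *The Role of Edge Geometry in Graph Neural Networks* makes this precise: once the cycle lengths reach an explicit threshold $\rho_k$, labeled refinement is incomparable with coordinate-wise $(k+1)$-WL. The existing proof invokes Neuen's classification of WL-invariant subgraph counts, which rests on the theory of homomorphism indistinguishability. We prove the theorem directly, for every $k\ge2$ and with the same threshold. The witnesses are the two Cai–Fürer–Immerman graphs over $K_{k+2}$. We write their cycle counts as signed sums over permutations. A pigeonhole argument shows that, at length $\rho_k$, all terms on which the graphs disagree count cliques and carry the same sign. The only graph-theoretic facts used without proof are the handshake lemma and the existence of Euler tours.

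## 1 INTRODUCTION

A graph network can gain distinguishing power by reading precomputed structural labels or by updating tuples of vertices. Anonymous (2026, Theorem 5) show that neither choice subsumes the other when the labels are *curvature profiles*, which record an edge's Forman curvature and the cycles through it, provided the cycles are long enough. One direction is easy, because tuple refinement detects connectivity and profiles can miss it. The other needs two graphs that tuple refinement cannot separate and that differ in their cycle counts at a prescribed length.

The known argument obtains these graphs indirectly. It expands the cycle count in homomorphism counts, finds a term of large treewidth, and applies general theorems to show that the other terms cannot always compensate for it. We observe that, for one standard graph pair and at exactly the prescribed length, the other terms are equal on the two graphs.

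**Main contributions.**

- **A self-contained proof at full strength.** One induction and one signed count give the hard direction. The proof treats the correlated and coordinate-wise tests together, so it does not need their equivalence either.
- **Explicit witnesses.** The two graphs have $(k+2)2^k$ vertices each. Their cycle counts first differ at length $\rho_k$, and the proof gives a formula for the difference.

### 1.1 RELATED WORK

**Counting subgraphs with WL.** Fürer (2017) showed by computer that the Cai–Fürer–Immerman (CFI) graphs over $K_4$ have different numbers of 8-cycles. He chose this length because it is that of a shortest closed walk through all edges of $K_4$. His result is the closest to ours, and Proposition 2 extends it to every $K_n$, $n\ge4$, without computation. Arvind et al. (2020) show that each fixed dimension fails on all sufficiently long cycles. Neuen (2024) classifies the invariant subgraph counts, and Lanzinger & Barceló (2024) treat labeled motif parameters by a related method. The threshold $\rho_k$ and its Euler tour come from Paolino et al. (2024), whose application of Neuen's theorem is adapted by Anonymous (2026).

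**Parity constructions.** The witness graphs are due to Cai et al. (1992). We use the presentation and isomorphisms of Roberson (2022, Definition 3.1 and Lemma 3.2). Their indistinguishability is known (Dawar & Richerby, 2007; Neuen, 2024, Lemma 4.4), and our induction is the usual argument of moving the parity defect, specialized to a complete base graph. Cliques already serve to tell such graphs apart in Fürer (2017) and, in a variant, in Morris et al. (2020).

**Signed expansions.** Our sum over permutations is a form of the classical Möbius inversion between injective and arbitrary homomorphisms (Lovász, 2012). Curticapean et al. (2017) use the fact that its signs depend only on the number of blocks. Grouping maps by their projection to the base graph follows Roberson (2022), and our cancellation step is an elementary special case of his Theorem 3.13. What we add is the pigeonhole step that joins these ideas and replaces the classification theorem.

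## 2 WARM-UP: PROFILES AND TUPLE REFINEMENT

All graphs compared below are finite, simple, and unlabeled. A test *distinguishes* two graphs if their color histograms differ in some round. Each color records its predecessor, so this is the same as comparing stable histograms.

**From cycles to edge labels.** Let $C_r(e)$ count the simple $r$-cycles through an edge $e$, and let $\#C_r(Y)$ count all simple $r$-cycles of a graph $Y$. Writing $d_v$ for the degree of $v$, the profile of order $R$ is

$$\mathfrak F_R(uv)=\big(4-d_u-d_v,\ C_3(uv),\dots,C_R(uv)\big).$$

The test $\mathfrak F_R$-labeled 1-WL starts from a constant vertex coloring. Each round appends to the color of $v$ the multiset of pairs $(\mathfrak F_R(uv),\text{color of }u)$ over its neighbors $u$. For $3\le r\le R$, the histogram after one round therefore determines

$$\sum_{v}\sum_{e\ni v}C_r(e)=2r\,\#C_r(Y). \tag{1}$$

**From vertices to tuples.** The initial color $\chi^0_Y(\mathbf u)$ of a tuple records which of its coordinates are equal and which are adjacent. Write $\mathbf u[p\leftarrow z]$ for the tuple with coordinate $p$ replaced by $z$. *Correlated $k$-FWL* colors $k$-tuples. It forms $\chi_Y^{t+1}(\mathbf u)$ by appending to $\chi_Y^t(\mathbf u)$ the multiset

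$$\{\!\{\,(\chi_Y^t(\mathbf u[1\leftarrow z]),\dots,\chi_Y^t(\mathbf u[k\leftarrow z])) : z\in V(Y)\,\}\!\}.$$

*Coordinate-wise $(k+1)$-WL* colors $(k+1)$-tuples and instead appends the list of multisets

$$\{\!\{\,\chi_Y^t(\mathbf u[p\leftarrow z]) : z\in V(Y)\,\}\!\},\qquad p=1,\dots,k+1.$$

In both tests, each multiset involves only the running vertex $z$ and $k$ *retained coordinates* of $\mathbf u$. These are all coordinates in the first test and all but the $p$th in the second.

## 3 THE WITNESS GRAPHS

Fix $k\ge2$ and put

$$n=k+2,\qquad m=\lfloor n/2\rfloor,\qquad \rho=nm.$$

**Vertices and edges.** Let $X$ have a vertex $(i,S)$ for each $i\in[n]=\{1,\dots,n\}$ and each $S\subseteq[n]\setminus\{i\}$. We call $i$ the *class* of the vertex. Join $(i,S)$ to $(j,T)$ when

$$i\ne j\qquad\text{and}\qquad (j\in S\iff i\in T).$$

Let $G$ be the subgraph induced by the vertices with $|S|$ even. For $a\in[n]$, let $H_a$ be the subgraph induced by taking $|S|$ odd in class $a$ and even in all other classes. Thus $G$ and $H_a$ coincide outside class $a$. Our witnesses are $G$ and $H=H_1$.

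**Flips.** For $b\ne a$, to *flip $b$* at a vertex $(a,S)$ is to replace $S$ by $S\triangle\{b\}$. This changes the parity of $|S|$. It reverses adjacency to the vertices of class $b$ and preserves adjacency to all other vertices.

Let $\varphi_{ab}$ flip $b$ throughout class $a$ and flip $a$ throughout class $b$, fixing all other vertices. Adjacency between these two classes is reversed twice, so

$$\varphi_{ab}:H_b\to H_a\ \text{ is a class-preserving isomorphism.} \tag{2}$$

**Cliques.** An $n$-clique of $X$ has one vertex $(i,S_i)$ in each class. Such vertices form a clique exactly when the $S_i$ are the neighborhoods of a simple graph on $[n]$. The empty graph has all degrees even, and no graph has exactly one odd degree. Hence

$$G\text{ contains an }n\text{-clique, and }H\text{ contains none.} \tag{3}$$

## 4 WHAT THE TWO REFINEMENTS CAN DISTINGUISH

**Tuples miss the parity defect.** Any $k$ vertices leave two classes unoccupied. When a further vertex enters one of them, Eq. (2) moves the defect to the other.

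**Proposition 1** (Equal tuple colors)**.** *Neither correlated $k$-FWL nor coordinate-wise $(k+1)$-WL distinguishes $G$ from $H$.*

**Cycles detect it.** Flips carry a closed walk of $G$ to one of $H_a$ unless some vertex of class $a$ is next to all other classes along the walk. Such a vertex must be visited at least $m$ times. A walk of length $nm$ has room for one such vertex in every class only if it runs around an $n$-clique. A signed sum turns this observation about walks into a statement about simple cycles.

**Proposition 2** (Unequal cycle counts)**.** *We have $\#C_r(G)=\#C_r(H)$ for $3\le r<\rho$, whereas $\#C_\rho(G)\ne\#C_\rho(H)$.*

The two propositions give the hard direction of the theorem.

**Theorem 3** (Incomparability; Anonymous, 2026, Theorem 5)**.** *Let $k\ge2$. Put $\rho_k=(k+2)^2/2$ for even $k$ and $\rho_k=\binom{k+2}{2}$ for odd $k$, and let $R\ge\rho_k$. Then $\mathfrak F_R$-labeled 1-WL distinguishes a pair of graphs that coordinate-wise $(k+1)$-WL does not, and conversely. The same holds with correlated $k$-FWL in place of coordinate-wise $(k+1)$-WL.*

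Appendix A proves all three statements.

**Comparison with the classification route.** The earlier proof is short on the page because Neuen's theorem supplies its witnesses. The proof of that theorem combines:

- Roberson's theory of oddomorphisms (Roberson, 2022);
- the cops-and-robber characterization of treewidth (Seymour & Thomas, 1993);
- the correspondence between WL, pebble games, and homomorphism counts (Cai et al., 1992; Dvořák, 2010);
- the homomorphism expansion of subgraph counts (Curticapean et al., 2017);
- a lemma that isolates one term of an invariant linear combination (Seppelt, 2023).

Specializing to a complete base graph shortens parts of this chain. It still leaves the last step, which takes products with auxiliary graphs and inverts a matrix of homomorphism counts. In our proof, the equality $\rho=nm$ leaves only the clique term, so there is nothing to isolate.

## 5 DISCUSSION

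The two formulas for $\rho_k$ are both $n\lfloor n/2\rfloor$, the number of steps a closed walk needs to give $n$ vertices $n-1$ neighbors each. This one count explains both why the threshold suffices and why no cancellation occurs there. Appendix B evaluates the resulting difference. For $k=2$ it is $264$, in agreement with Fürer's computer enumeration.

We do not reprove Neuen's classification for arbitrary patterns. Proposition 2 identifies the first length at which this particular pair has different cycle counts, and we make no claim that $\rho_k$ is the least threshold over all pairs.

## AI USE STATEMENT

An AI model developed and wrote this paper. The proofs have not been machine-checked.

## A PROOF OF INCOMPARABILITY

### A.1 Tuple refinement misses the parity defect

*Proof of Proposition 1.* For either test, we show by induction on $t$, simultaneously for all $a$, that

$$\chi^t_G(\mathbf u)=\chi^t_{H_a}(\mathbf u)\quad\text{for every tuple }\mathbf u\text{ of }G\text{ that avoids class }a. \tag{4}$$

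This holds at $t=0$ because the graphs coincide outside class $a$.

**Matching the updates.** Assume Eq. (4) at round $t$, and consider one multiset in the update of $\mathbf u$. There are $k+2$ classes, so its $k$ retained coordinates also avoid some class $b\ne a$. Define a bijection $z\mapsto z'$ from $V(G)$ to $V(H_a)$ by flipping $b$ in class $a$ and fixing all other vertices.

Let $\mathbf v=\mathbf u[p\leftarrow z]$ be a tuple used in this multiset. If $z$ is outside class $a$, then $z'=z$ and $\mathbf v$ avoids class $a$, so $\chi^t_G(\mathbf v)=\chi^t_{H_a}(\mathbf u[p\leftarrow z'])$. If $z$ is in class $a$, then $\mathbf v$ avoids class $b$, and Eqs. (4) and (2) give

$$\chi^t_G(\mathbf v)=\chi^t_{H_b}(\mathbf v)=\chi^t_{H_a}(\varphi_{ab}\mathbf v)=\chi^t_{H_a}(\mathbf u[p\leftarrow z']).$$

The entry for $z$ in $G$ thus equals the entry for $z'$ in $H_a$. The multisets agree, which proves Eq. (4) at round $t+1$.

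**Matching the histograms.** Group tuples by their sequence of classes. Each sequence has length less than $n$ and so omits some class $a$. The tuples with that sequence have the same histogram in $G$ and $H_a$ by Eq. (4), and in $H_a$ and $H$ by Eq. (2). Summing over sequences completes the proof. □

### A.2 Cycle counts detect the parity defect

*Proof of Proposition 2.* We expand both counts as signed sums and compare them term by term. Let $3\le r\le\rho$. A *closed walk* in $Y$ is a map $w:\mathbb Z_r\to V(Y)$ with $w(s)$ adjacent to $w(s+1)$ for all $s$. Exactly $2r\,\#C_r(Y)$ closed walks are injective.

**A signed count.** Sum $\operatorname{sgn}\sigma$ over the permutations $\sigma$ of $\mathbb Z_r$ with $w\circ\sigma=w$. If $w$ is injective, the sum is $1$. Otherwise it is $0$, because composing with a fixed transposition of two positions of equal value pairs off the terms. Summing over $w$ gives

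$$2r\,\#C_r(Y)=\sum_{(\sigma,c)}\operatorname{sgn}(\sigma)\,N_Y(\sigma,c),\qquad Y\in\{G,H_1,\dots,H_n\}. \tag{5}$$

Here $c:\mathbb Z_r\to[n]$ ranges over the closed walks in $K_n$ that are constant on the orbits of $\sigma$. The number $N_Y(\sigma,c)$ counts the closed walks in $Y$ that are constant on these orbits and have class sequence $c$.

Fix $(\sigma,c)$, so that each orbit has a class. Say that an orbit $O$ *sees* class $b$ if $c(s-1)=b$ or $c(s+1)=b$ for some $s\in O$. Call $O$ *full* if it sees all $n-1$ classes other than its own. A full orbit satisfies $2|O|\ge n-1$, and hence $|O|\ge m$.

**Case 1: some class $a$ has no full orbit.** For each orbit $O$ of class $a$, fix a class $b_O\ne a$ that it does not see. Given a counted walk $w$, flip $b_O$ at $w(s)$ for every such $O$ and every $s\in O$. The neighbors $w(s\pm1)$ lie in neither class $a$ nor class $b_O$, so they are unchanged and remain adjacent to the flipped vertex. The result is a closed walk with class sequence $c$ that is constant on orbits. The operation is its own inverse and changes parity exactly in class $a$. Together with Eq. (2), this gives

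$$N_G(\sigma,c)=N_{H_a}(\sigma,c)=N_H(\sigma,c).$$

**Case 2: every class has a full orbit.** One full orbit from each class already occupies at least $nm=\rho\ge r$ positions. Hence $r=\rho$ and there are no other orbits. Since $\sigma$ has exactly $n$ orbits,

$$\operatorname{sgn}\sigma=(-1)^{\rho-n}.$$

A counted walk now chooses one vertex from each class. By fullness, such a choice is a closed walk exactly when the chosen vertices are pairwise adjacent. Thus $N_Y(\sigma,c)$ is the number of $n$-cliques in $Y$. By Eq. (3), this is a positive number $Q$ for $G$ and zero for $H$.

**Summing the cases.** For $r<\rho$ only Case 1 occurs, so the cycle counts agree. For $r=\rho$, let $M$ be the number of pairs in Case 2. Equation (5) gives

$$2\rho\,\big(\#C_\rho(G)-\#C_\rho(H)\big)=(-1)^{\rho-n}MQ. \tag{6}$$

It remains to see that $M>0$. Take $K_n$, and double a perfect matching if $n$ is even. This multigraph is connected and $2m$-regular, so it has an Euler tour $c$ of length $nm$. Let $\sigma$ permute each set $c^{-1}(i)$ in a single cycle. The tour uses every edge of $K_n$, so every orbit is full. □

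### A.3 The two separations

*Proof of Theorem 3.* For both parities of $k$ we have $\rho_k=\rho$. Since $R\ge\rho$, Eq. (1) and Proposition 2 show that $\mathfrak F_R$-labeled 1-WL distinguishes $G$ from $H$. By Proposition 1, neither tuple test does.

For the converse we use the pair and the connectivity argument of Anonymous (2026). Compare two disjoint $(R+1)$-cycles with one $(2R+2)$-cycle. Both graphs are 2-regular on $2R+2$ vertices, and every edge has profile $(0,\dots,0)$. Labeled refinement therefore gives all their vertices the same color in every round.

In either tuple test, $\chi^t(\mathbf u)$ determines, for all $p\ne q$, whether $\operatorname{dist}(u_p,u_q)\le2^t$. This is immediate at $t=0$. For the inductive step, the distance is at most $2^{t+1}$ exactly when some $z$ lies within $2^t$ of both vertices. The correlated test reads this from the colors of $\mathbf u[p\leftarrow z]$ and $\mathbf u[q\leftarrow z]$, which appear in the same entry. The coordinate-wise test reads it from the color of $\mathbf u[s\leftarrow z]$ for a third coordinate $s$, which exists because $k+1\ge3$.

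Once $2^t\ge R+1$, every tuple of the long cycle satisfies $\operatorname{dist}(u_1,u_2)\le2^t$, while some tuple of the disconnected graph does not. The histograms therefore differ. □

## B THE EXACT DIFFERENCE

This appendix evaluates Eq. (6) and is not needed for Theorem 3.

**The two factors.** The number $Q$ counts the graphs on $[n]$ with all degrees even. Each graph on $[n-1]$ extends to exactly one of them, so $Q=2^{\binom{n-1}{2}}$. Let $E_n$ count the closed walks $\mathbb Z_\rho\to[n]$ that use every edge of $K_n$. Each visits every vertex exactly $m$ times, and hence belongs to $((m-1)!)^n$ pairs in Case 2. No other walk belongs to such a pair. Therefore

$$\#C_\rho(G)-\#C_\rho(H)=(-1)^{\rho-n}\,2^{\binom{n-1}{2}}\,\big((m-1)!\big)^n\,\frac{E_n}{2\rho}.$$

**The case $k=2$.** Here $n=4$, $m=2$, and $\rho=8$. A walk counted by $E_4$ doubles one of the three perfect matchings. If it doubles $\{13,24\}$, exactly one of its 16 rotations and reflections begins with the step $1\to2$. There are eleven such walks:

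$$\begin{gathered}12342413,\quad 12313424,\quad 12314243,\quad 12423413,\quad 12423134,\quad 12423143,\\ 12432413,\quad 12431324,\quad 12431423,\quad 12413243,\quad 12413423.\end{gathered}$$

Thus $E_4/16=3\cdot11$, and the difference is $8\cdot33=264$. Fürer (2017, Table 1) reports $11952$ and $11688$ eight-cycles for the two graphs, which differ by the same amount.
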